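\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\esc}{esc}

\title{\LARGE\bf Sharp Bounds for Stackelberg Surveillance Games with Long Attacks:\\
Arbitrary Graphs, Trees and Floor Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot patrols a strongly connected digraph with $n$ nodes and diameter $D$
according to a Markov chain. An intruder who knows the chain and sees the robot
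needs $\tau$ steps to attack a node. Let $H$ be the smallest worst-case mean
hitting time of a chain on the graph. We prove that on every such digraph the
optimal capture probability lies between $(1-\eps)(1-e^{-\tau/H})$ and $\tau/H$
once $\tau\geq C\eps^{-6}D^2$, where $C$ is an absolute constant. The value of the
game is therefore asymptotic to $\tau/H$ for $D^2\ll\tau\ll H$, and $H=n$ on every
Hamiltonian digraph. Both bounds are asymptotically attained, and the order $D^2$
cannot be lowered. The result extends to node-dependent durations if the threshold
is multiplied by their largest ratio. On trees we determine the value within a
factor $1\pm\eps$ for any durations above $C\eps^{-5}D^2$, in closed form when they
are equal. On any connected planar grid made of $2\times2$ blocks, an explicit chain
captures the intruder with probability at least $(1-\eps)\tau/n$ as soon as
$C\eps^{-4}D\ln(2n/\tau)\leq\tau\leq n$.
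\end{abstract}

\begin{IEEEkeywords}
Robotic surveillance, Stackelberg game, nonreversible Markov chains, hitting times
\end{IEEEkeywords}

\section{Introduction}

\subsubsection*{Problem description and motivation}
Duan, Paccagnan and Bullo~\cite{DPB} study a game in which a robot commits to a
Markov chain on a graph and an omniscient intruder then chooses where and when to
attack. They show that the capture probability never exceeds $\tau/n$, where $\tau$
is the attack duration and $n$ is the number of nodes. On the complete graph they
attain this bound when $\tau$ divides $n$, and they show that the uniform random
walk is within a factor $1-1/e$ of it. They also solve the star and, subject to a
uniqueness conjecture, the line. Arbitrary topologies and heterogeneous durations
are left open.

We address two questions. What replaces $\tau/n$ on a general graph? Can a robot
without memory approach $\tau/n$ in a sparse environment? The difficulty is that an
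efficient patrol should rarely revisit a node, as in a tour, and yet it must be able
to reach every node within $\tau$ steps from wherever it is seen. We show that on
every graph the second requirement costs almost nothing once $\tau$ is large compared
with the squared diameter.

\subsubsection*{Related work}
The intruder model comes from~\cite{BGA,AS}. John \emph{et al.}~\cite{JDDMB} allow a
duration $\tau_j$ at each node. They bound the value by $\min_j\pi_j\tau_j$, where
$\pi$ is the stationary distribution of an optimal chain, solve the star, and give
strategies with bounded suboptimality on complete and complete bipartite graphs.
Recent work optimizes chains on enlarged state spaces numerically~\cite{JDMB}. If the
intruder cannot see the robot, a randomly shifted tour achieves $\tau/n$ on
Hamiltonian graphs~\cite{AMP}. Against an omniscient intruder that tour has capture
probability zero for every $\tau<n$. We know of no earlier result that determines
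the value of the game in~\cite{DPB} to leading order on general graphs, or on general
trees.

The survey~\cite{DB} distinguishes designs based on an intruder model from designs
based on a metric such as speed. Patel \emph{et al.}~\cite{PAB} minimize an average
of mean hitting times, and Breen and Kirkland~\cite{BK} minimize the largest one.
Kla\v{s}ka \emph{et al.}~\cite{KKMR} use expected detection times as a patrolling
objective. Our main theorem links the two approaches, with the correct leading
constant.

The closest technique is due to Olesker-Taylor and Zanetti~\cite{OZ}. They add a
weighted breadth-first tree to a reversible chain and obtain relaxation time
$O(D^2/\eps)$ while changing the stationary distribution by at most $\eps$. We use
their perturbation on trees, and their idea of adding flow along shortest paths in
general. For nonreversible chains, added flow can greatly increase hitting times,
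and preventing this is our main task. Approximately exponential hitting times are
classical~\cite{Ald,Bro}, and Lemma~\ref{lem:capture} is a version with relative
error. Convex minimization of effective resistances appears in~\cite{GBS}. Our planar
strategy randomizes the spanning-tree coverage tour of Gabriely and Rimon~\cite{GR}.

\subsubsection*{Contributions}
Let $\VV$ be the value of the game. Let $\UU$ be the supremum, over chains on the
graph, of $\min_{i,j}\tau_j/\EE T_{ij}$, where $T_{ij}$ is the hitting time from $i$
to $j$.
\begin{enumerate}
\item On every strongly connected digraph we prove $\VV\leq\UU$. If
$\tau_{\min}\geq C\eps^{-6}(\tau_{\max}/\tau_{\min})D^2$, we also prove
$\VV\geq(1-\eps)(1-e^{-\UU})$. This threshold does not depend on $n$, and its order in
$D$ is optimal. In particular, $\VV\sim\tau/n$ on all Hamiltonian digraphs with a
common duration $D^2\ll\tau\ll n$.
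\item On every tree with $\tau_{\min}\geq C\eps^{-5}D^2$, a convex program gives the
value and a strategy within a factor $1\pm\eps$, with no restriction on
$\tau_{\max}$. For equal durations we solve the program by a recursion.
\item On every floor plan made of $2\times2$ blocks, with arbitrary obstacles and a
common duration $C\eps^{-4}D\ln(2n/\tau)\leq\tau\leq n$, we construct a chain with
capture probability at least $(1-\eps)\tau/n$.
\end{enumerate}
The constants are large and have not been optimized. We give no algorithm for
computing $\UU$ on a general digraph.

\subsubsection*{Paper organization}
Section~\ref{sec:prelim} collects standard identities, and Section~\ref{sec:problem}
defines the game. Section~\ref{sec:general} treats arbitrary digraphs, and
Section~\ref{sec:special} treats trees and floor plans. The appendices contain a
covering lemma and a constructive form of the main argument.

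\subsubsection*{Notation}
The letter $C$ denotes absolute constants, and $x^+=\max\{x,0\}$. Along a sequence
of instances, $a\ll b$ means $a/b\to0$ and $a\sim b$ means $a/b\to1$. We often use
the concavity bound
\begin{equation}\label{eq:concave}
1-e^{-ax}\geq a(1-e^{-x}),\qquad 0\leq a\leq1,\quad x\geq0 .
\end{equation}

\section{Preliminaries}\label{sec:prelim}
Throughout, $\cG=(V,\mathcal E)$ is a strongly connected digraph with $n\geq3$ nodes.
Self-loops are allowed. Its diameter $D$ is the largest directed distance between two
nodes. We fix an arbitrary \emph{root} $r\in V$. The facts in this section are
standard; see~\cite[Chapters 2, 3 and 5]{AF}.

\subsection{Markov chains and circulations}
A chain $(X_k)$ with transition matrix $P$ is \emph{on $\cG$} if $p_{xy}=0$ for
$(x,y)\notin\mathcal E$. A \emph{circulation} is a nonnegative function $Q$ on
$\mathcal E$ whose inflow equals its outflow at each node. Write
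$Q(x)=\sum_yQ(x,y)$ and $|Q|=\sum_xQ(x)$. An irreducible chain with stationary
distribution $\pi$ has the circulation $\pi_xp_{xy}$. Conversely, if the support of
$Q$ strongly connects $V$, then $p_{xy}=Q(x,y)/Q(x)$ defines an irreducible chain on
$\cG$ with $\pi_x=Q(x)/|Q|$. Its time reversal is $p^*_{xy}=Q(y,x)/Q(x)$, and a star
always refers to this reversal. Every $\phi:V\to\mathbb R$ satisfies
\begin{equation}\label{eq:energy}
\cD(\phi):=\frac12\sum_{x,y}Q(x,y)\big(\phi(y)-\phi(x)\big)^2
=\sum_xQ(x)\,\phi(x)\,(\phi-P\phi)(x),
\end{equation}
and the same identity holds with $P^*$ in place of $P$.

\subsection{Hitting times}
Let $T_{ij}$ be the first time $k\geq1$ at which the chain started from $i$ is at
$j$. For a set or node $A$, let $\theta_A$ be the first time $k\geq0$ at which the
chain is in $A$. For $j\notin A$, let $\esc(j,A)$ be the probability that the chain
started from $j$ reaches $A$ before returning to $j$. For an irreducible chain and a
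nonempty $A$,
\begin{equation}\label{eq:round}
\EE_j\theta_A+\sum_{y\in A}\PP_j(X_{\theta_A}=y)\,\EE T_{yj}
=\frac1{\pi_j\esc(j,A)} .
\end{equation}
Indeed, the left side is the mean length of a renewal cycle from $j$ to $A$ and back,
and such a cycle contains $1/\esc(j,A)$ visits to $j$ on average. For $j\neq r$ and
$h(x)=\PP_x(\theta_j<\theta_r)$, identity~\eqref{eq:energy} gives
$\cD(h)=Q(j)\esc(j,r)$. Hence
\begin{equation}\label{eq:commute}
\EE T_{jr}+\EE T_{rj}=\frac1{\pi_j\esc(j,r)}=\frac{|Q|}{\cD(h)} .
\end{equation}

On a tree every circulation is symmetric, so every irreducible chain is reversible.
The value $c_e$ of $Q$ on an edge $e$ is its \emph{conductance}. The minimum of
$\cD(\phi)$ subject to $|\phi(j)-\phi(r)|=1$ is attained by $h$. Its reciprocal is the
resistance $\sum_{e\in[r,j]}1/c_e$ of the path $[r,j]$.

\section{Problem formulation}\label{sec:problem}
An attack on node $j$ lasts $\tau_j\in\mathbb Z_{>0}$ steps, and it fails if the
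robot visits $j$ during that time. The intruder selects the target $j$ and the
position $i$ of the robot at the start of the attack. Following~\cite{DPB,JDDMB}, the
robot faces the following problem.

\begin{problem}[Surveillance game]\label{prob:game}
Find the value
\[
\VV=\max_{P\textup{ on }\cG}\ \min_{i,j\in V}\ \PP(T_{ij}\leq\tau_j)
\]
and a chain that attains it.
\end{problem}

We call the inner minimum the \emph{capture probability} of $P$. We compare the game
with a problem that involves only mean hitting times.

\begin{problem}[Worst-case mean hitting time]\label{prob:mean}
Find
\[
\UU=\sup_{P\textup{ irreducible on }\cG}\ \min_{i,j\in V}\ \frac{\tau_j}{\EE T_{ij}} .
\]
\end{problem}

Both minima include $i=j$. Write $\tau_{\min}$ and $\tau_{\max}$ for the extreme
durations, and put $\kappa=\tau_{\max}/\tau_{\min}$. If all durations equal $\tau$,
then
\[
\UU=\frac{\tau}{H(\cG)},\qquad\text{where}\quad H(\cG)=\inf_P\max_{i,j}\EE T_{ij}
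\]
depends on the graph alone.

\section{Value of the game in arbitrary digraphs}\label{sec:general}
We begin with the elementary bound $\VV\leq\UU$. For the converse, we show that mean
hitting times control capture probabilities if the chain returns quickly to the root.
We then show that every chain can be given this property at a small cost.

\subsection{Upper bound on the value}

\begin{lemma}[Topology-dependent upper bound]\label{lem:upper}
For all durations, $\VV\leq\UU\leq\big(\sum_j1/\tau_j\big)^{-1}$.
\end{lemma}
\begin{proof}
A chain with capture probability $p>0$ is irreducible. Whatever its past, it visits
$j$ in the next $\tau_j$ steps with probability at least $p$. Thus
$\EE T_{ij}\leq\tau_j/p$ for all $i,j$, and $p\leq\UU$. Next, suppose that
$\tau_j/\EE T_{jj}\geq u$ for all $j$. Then $\pi_j=1/\EE T_{jj}\geq u/\tau_j$, and
summing over $j$ gives the second inequality.
\end{proof}

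For equal durations the right side is the bound $\tau/n$ of~\cite{DPB}.

\subsection{From mean hitting times to capture probabilities}
Define the \emph{homing time} of an irreducible chain as
$\max_x\max\{\EE_x\theta_r,\EE^*_x\theta_r\}$. The reversed chain appears because it
controls how long a successful trip from the root to a target takes.

\begin{lemma}[Capture under fast homing]\label{lem:capture}
Let $0<\delta\leq1/20$. Suppose that an irreducible chain has homing time at most
$L$, and let $\tau\geq L/\delta^4$ be an integer. Then
$\PP(T_{ir}\leq\tau)\geq1-\delta$ for all $i$. Moreover, if $j\neq r$ and
$\EE T_{rj}\leq K$, then
\[
\PP(T_{ij}\leq\tau)\geq(1-14\delta)\big(1-e^{-\tau/K}\big)\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Since $L\geq1$, we have $\EE T_{ir}\leq2L$, and Markov's inequality gives the first
claim. We prove the second claim with the factor $1-13\delta$ under the assumption
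$K\geq\delta\tau$. If $K<\delta\tau$, we then apply this case with $\delta\tau$ in
place of $K$ and use $1-e^{-1/\delta}\geq1-\delta$.

\paragraph*{Last exit from the root}
Write $T_{rj}=\sigma+\zeta$, where $\sigma$ is the time of the last visit to $r$
before $T_{rj}$. Excursions from $r$ are independent and identically distributed, so
$\sigma$ and $\zeta$ are independent. The final segment is a path from $r$ to $j$
that avoids both nodes in between. Reversing any such path, and passing from $P$ to
$P^*$, multiplies its probability by the constant $\pi_r/\pi_j$. Thus $\zeta$ is
distributed as the length of the final segment of a $P^*$-trajectory from $j$ to $r$.
In particular, $\EE\zeta\leq\EE_j^*\theta_r\leq L$.

Fix an integer $t\geq1$ and cut the trajectory from $r$ into rounds. Each round ends
at the first visit to $r$ that occurs at least $t$ steps after the round began. The
rounds are independent and identically distributed. Let $q$ be the probability that a
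round visits $j$. On average, $(1-q)/q$ complete rounds precede $T_{rj}$, so
$K\geq t(1-q)/q$. If the first round visits $j$, then $\sigma<t$. Therefore
\begin{equation}\label{eq:sigma}
\PP(\sigma<t)\geq q\geq\frac t{t+K}.
\end{equation}

\paragraph*{Repeated windows}
Let $k=\lceil\delta^{-2}\rceil$, $a=\lceil L/\delta\rceil$ and
$t=\lfloor\tau/k\rfloor-2a$. Then
\[
kt\geq\tau-10L/\delta^3\geq(1-10\delta)\tau,\qquad t\leq\delta^2\tau\leq\delta K .
\]
From any node, the chain reaches $r$ within $a$ steps with probability at least
$1-\delta$. Likewise $\PP(\zeta\leq a)\geq1-\delta$. By~\eqref{eq:sigma}, from any
node the chain visits $j$ in the next $t+2a$ steps with probability at least
\[
(1-\delta)^2\frac t{t+K}\geq(1-3\delta)\frac tK .
\]
There are $k$ disjoint windows of this length in $\tau$ steps. Hence
$\PP(T_{ij}>\tau)\leq e^{-(1-13\delta)\tau/K}$, and~\eqref{eq:concave} concludes the
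proof.
\end{proof}

\subsection{Fast homing at a small cost}
We shorten the homing time by adding flow along closed walks through the root. This
needs care. For example, the directed tour around a ladder has linear hitting times,
but adding equal flow in both directions on its rungs makes the motion diffusive.
We therefore alter the chain only on a small set, and we make every node of that set
easy to hit. The set is built from the following lemma, which is proved in
Appendix~\ref{app:net}.

\begin{lemma}[Small sets that are hit quickly]\label{lem:net}
Suppose that an irreducible chain satisfies $\EE T_{ij}\leq H$ for all $i,j$. For
every $m>0$ there is a set $S\subseteq V\setminus\{r\}$ with $|S|\leq128H/m$ such that
$\EE_x\theta_{S\cup\{r\}}\leq m$ and $\EE^*_x\theta_{S\cup\{r\}}\leq m$ for all $x$.
\end{lemma}

\begin{theorem}[Fast homing with nearly the same hitting times]\label{thm:homing}
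Let $P$ be an irreducible chain on $\cG$ with $\EE T_{ij}\leq H_j$ for all $i,j$. Let
$H_{\min}$ and $H_{\max}$ be the extremes of the numbers $H_j$. Given
$0<\delta\leq1/20$, put
\[
m=\frac{512D^2}{\delta^2}\cdot\frac{H_{\max}}{H_{\min}},
\]
and suppose that $m\leq\delta H_{\min}$. Then some irreducible chain $P'$ on $\cG$
has homing time at most $2m$ and satisfies $\EE'T_{rj}\leq(1+5\delta)H_j$ for all
$j\neq r$.
\end{theorem}
\begin{proof}
We define a family of chains and show that all of them satisfy the bound on hitting
times. We then select one with a short homing time.

\paragraph*{A family of chains}
Take $S$ from Lemma~\ref{lem:net} with $H=H_{\max}$. If $S$ is empty, add one node
other than $r$. Since $H_{\max}\geq m$, we still have $|S|\leq128H_{\max}/m$. For
$s\in S$, let $\Gamma_s$ be a closed walk of length at most $2D$ through $r$ and $s$.
We identify $\Gamma_s$ with the circulation that counts its edge traversals. Let $R$
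be the set of all nodes on these walks.

For a probability vector $\nu$ on $S$, define
\begin{equation}\label{eq:family}
Q_\nu(x,y)=\pi_xp_{xy}+\sum_{s\in S}w_s\Gamma_s(x,y),\qquad
w_s=\frac{2D}{\delta H_{\min}}+\frac{\delta\nu_s}{2D}.
\end{equation}
Let $P_\nu$ be the chain of $Q_\nu$, with expectation $\EE^\nu$ and energy $\cD_\nu$.
The choice of $m$ gives $\sum_sw_s\leq\delta/D$, so $|Q_\nu|\leq1+2\delta$. Every
edge that receives added flow has both ends in $R$. Hence $P_\nu$ and $P$ have the
same rows outside $R$, and so do $P_\nu^*$ and $P^*$. In particular, all four chains
reach $R$ in mean time at most $m$ from every node.

Suppose that $\phi(r)=0$ and that $y$ lies on $\Gamma_s$. The absolute increments of
$\phi$ along $\Gamma_s$ then sum to at least $2|\phi(y)|$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:paths}
\cD_\nu(\phi)\geq\frac1D\sum_{s\in S}w_s\max_{y\in\Gamma_s}\phi(y)^2 .
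\end{equation}

\paragraph*{Hitting times for every $\nu$}
For $y\in R\setminus\{r\}$, combining~\eqref{eq:commute} with~\eqref{eq:paths} yields
\begin{equation}\label{eq:hitR}
\EE^\nu_r\theta_y\leq\frac{|Q_\nu|\,D}{\min_sw_s}\leq\delta H_{\min}.
\end{equation}
This also holds for $y=r$, and it settles the targets in $R$.

Now let $j\notin R$. Identity~\eqref{eq:round} for $P$ gives
$1/(\pi_j\esc(j,R))\leq m+H_j$. Under $P_\nu$ the escape probability is unchanged, and
the stationary probability of $j$ is $\pi_j/|Q_\nu|$. By~\eqref{eq:round} for
$P_\nu$, some $y\in R$ therefore satisfies $\EE^\nu T_{yj}\leq|Q_\nu|(m+H_j)$. Waiting
first for $y$ and then for $j$, and using~\eqref{eq:hitR}, we obtain
\[
\EE^\nu T_{rj}\leq\delta H_{\min}+(1+2\delta)(m+H_j)\leq(1+5\delta)H_j .
\]

\paragraph*{Choice of $\nu$}
Let $g_\nu(x)$ and $g^*_\nu(x)$ be the means of $\theta_r$ from $x$ under $P_\nu$ and
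$P_\nu^*$. Put
\[
M_s(\nu)=\max_{y\in\Gamma_s}\max\{g_\nu(y),g_\nu^*(y)\}.
\]
Every $P_\nu$ is irreducible, so each $M_s$ is continuous. Assign to $\nu$ the set of
probability vectors supported on the indices $s$ that maximize $M_s(\nu)$. This
correspondence from a simplex to itself has nonempty convex values and a closed
graph. By Kakutani's theorem~\cite{Kak}, it has a fixed point $\nu$. Thus
$M_s(\nu)=M:=\max_{s'}M_{s'}(\nu)$ whenever $\nu_s>0$.

Both $g_\nu$ and $g_\nu^*$ are at most $M$ on $R$, and hence at most $M+m$ everywhere.
They vanish at $r$, and $g_\nu-P_\nu g_\nu=g^*_\nu-P^*_\nu g^*_\nu=1$ elsewhere.
From~\eqref{eq:paths} and~\eqref{eq:energy} we get
\[
\frac{\delta M^2}{2D^2}\leq\cD_\nu(g_\nu)+\cD_\nu(g_\nu^*)
=\sum_xQ_\nu(x)\big(g_\nu(x)+g_\nu^*(x)\big)\leq4(M+m).
\]
Since $16D^2/\delta\leq m$, it follows that $M^2\leq m(M+m)/2$, and so $M\leq m$. The
chain $P'=P_\nu$ has homing time at most $2m$.
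\end{proof}

\subsection{Matching lower bound}

\begin{theorem}[Value of the game in arbitrary digraphs]\label{thm:main}
There is an absolute constant $C$ with the following property. For every strongly
connected digraph, every $0<\eps<1$, and all durations with
$\tau_{\min}\geq C\eps^{-6}\kappa D^2$,
\begin{equation}\label{eq:main}
(1-\eps)\big(1-e^{-\UU}\big)\leq\VV\leq\min\{1,\UU\}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper}. Let $\delta=\eps/20$, and choose
$C$ so that $\tau_{\min}\geq1024\kappa D^2/\delta^6$. Put
$u=\min\{(1-\delta)\UU,1/\delta\}$ and $H_j=\tau_j/u$. Since $u<\UU$, some irreducible
chain on $\cG$ satisfies $\EE T_{ij}\leq H_j$ for all $i,j$.

With $m=512\kappa D^2/\delta^2$, we have $\tau_{\min}\geq2m/\delta^4$ and
$H_{\min}\geq\delta\tau_{\min}\geq m/\delta$. We may therefore apply
Theorem~\ref{thm:homing}, followed by Lemma~\ref{lem:capture} with $L=2m$ for each
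target. The capture probability of $P'$ is at least
\[
(1-14\delta)\big(1-e^{-u/(1+5\delta)}\big)\geq(1-19\delta)(1-e^{-u})
\geq(1-20\delta)\big(1-e^{-\UU}\big),
\]
where we used~\eqref{eq:concave} and $1-e^{-1/\delta}\geq1-\delta$.
\end{proof}

The ratio of the two sides of~\eqref{eq:main} is at least $(1-\eps)(1-1/e)$, and it
tends to $1-\eps$ as $\UU\to0$.

\begin{corollary}[Asymptotic value]\label{cor:asym}
Along any sequence of strongly connected digraphs with a common duration
$D^2\ll\tau\ll H(\cG)$, we have $\VV\sim\tau/H(\cG)$. In particular, $\VV\sim\tau/n$ if
the digraphs have Hamiltonian cycles and $D^2\ll\tau\ll n$.
\end{corollary}
\begin{proof}
The first claim follows from~\eqref{eq:main}. A Hamiltonian tour has $T_{ij}\leq n$
for all $i,j$, while $H(\cG)\geq n$ by Lemma~\ref{lem:upper}.
\end{proof}

For example, $\VV\sim\tau/n$ on hypercubes for $\ln^2n\ll\tau\ll n$, and on
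three-dimensional cubic grids of even side for $n^{2/3}\ll\tau\ll n$.

\begin{remark}[Both bounds are attained]
On the complete graph with $\tau$ dividing $n$, we have $\VV=\tau/n=\UU$
by~\cite{DPB}. On the star, \cite{DPB} gives
$\VV=1-(1-\frac1{n-1})^{\lfloor\tau/2\rfloor}$, and the simple random walk shows that
$\UU\geq\tau/(2(n-1))$. Hence $\VV\leq(1+o(1))(1-e^{-\UU})$ on the star as $n\to\infty$.
\end{remark}

\begin{lemma}[The order $D^2$ is necessary]\label{lem:line}
On line graphs with a common duration $\tau\ll D^2$, we have $\VV\ll1-e^{-\UU}$.
\end{lemma}
\begin{proof}
The simple random walk has $\EE T_{ij}\leq D^2$ for all $i,j$. Thus
$1-e^{-\UU}\geq\tau/(2D^2)$ when $\tau\leq D^2$.

Take any irreducible chain and three edge-disjoint segments of length
$\ell=\lfloor D/3\rfloor$. Observe the chain only while it is in one given segment,
which can only shorten the times needed to cross that segment. Let $p$ and $p'$ be the
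probabilities that the observed chain crosses it within $\tau$ steps in the two
directions. Starting closer to the destination only helps, so the mean crossing times
are at most $\tau/p$ and $\tau/p'$. By~\eqref{eq:commute}, their sum is at least
$2(\sum_ec_e)(\sum_e1/c_e)\geq2\ell^2$. Hence $pp'\leq\min\{p,p'\}\leq\tau/\ell^2$.

A trip between the two ends of the line crosses all three segments in turn. The strong
Markov property, applied in both directions, gives $\VV^2\leq(\tau/\ell^2)^3$. Therefore
$\VV\ll\tau/D^2$.
\end{proof}

\begin{remark}[Constructive version]\label{rk:constructive}
The fixed point is the only nonconstructive step in passing from $P$ to $P'$.
Appendix~\ref{app:explicit} gives an explicit $\nu$ with homing time $O(m\ln n)$. If
$\tau_{\min}\geq C\eps^{-6}\kappa D^2\ln n$, a given irreducible chain with
$\min_{i,j}\tau_j/\EE T_{ij}=u$ can thus be converted in polynomial time into one with
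capture probability at least $(1-\eps)(1-e^{-u})$.
\end{remark}

\section{Near-optimal strategies in trees and floor plans}\label{sec:special}
For two classes of environments we close the gap in~\eqref{eq:main} and give explicit
strategies. Trees behave like the star, and floor plans behave like the complete graph.

\subsection{Near-optimal solution for trees}
Let $\cG$ be a tree whose edges can be traversed in both directions. Sums over edges
below exclude self-loops and count each undirected edge once. Consider the convex
program
\begin{equation}\label{eq:program}
F=\min_{c>0}\Big\{\sum_ec_e\ :\ \sum_{e\in[r,j]}\frac1{c_e}\leq\tau_j
\text{ for all }j\neq r\Big\}.
\end{equation}
Let $V_e$ be the set of nodes that $e$ separates from $r$. Let $E_e$ consist of $e$ and
the edges within $V_e$, and write $c(E_e)=\sum_{e'\in E_e}c_{e'}$.

\begin{theorem}[Value and strategy in trees]\label{thm:tree}
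Let $0<\eps<1$ and $\delta=\eps/20$. Suppose that $\tau_{\min}\geq4D^2/\delta^5$, and
put $u=1/(2F)$. Then
\[
(1-\eps)(1-e^{-u})\leq\VV\leq(1+\eps)(1-e^{-u}).
\]
If $c$ solves~\eqref{eq:program}, then the random walk with conductances
$c'_e=c_e+\delta c(E_e)/D$ and no self-loops achieves the lower bound. If all durations
equal $\tau$, then $u=\tau/(2f(r))$, where $f=0$ at nodes without children and
\begin{equation}\label{eq:recursion}
f(v)=\sum_{z\textup{ child of }v}\big(1+\sqrt{f(z)}\big)^2 .
\end{equation}
\end{theorem}
\begin{proof}
We prove the two bounds and then solve the program for equal durations.

\paragraph*{Lower bound}
Each edge belongs to at most $D$ of the sets $E_e$. Hence
$c'(E_e)\leq(1+\delta)c(E_e)$ and $\sum_ec'_e\leq(1+\delta)F$. The mean time to cross
$e$ toward the root is $2c'(E_e)/c'_e-1\leq4D/\delta$. The walk is reversible, so its
homing time is at most $4D^2/\delta$. By~\eqref{eq:commute},
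\[
\EE T_{rj}\leq2(1+\delta)F\tau_j=(1+\delta)\tau_j/u .
\]
Lemma~\ref{lem:capture} and~\eqref{eq:concave} show that the capture probability is at
least $(1-15\delta)(1-e^{-u})$.

\paragraph*{Upper bound}
If $u>1/\delta$, then $(1+\eps)(1-e^{-u})\geq1$, so assume $u\leq1/\delta$. Take an
optimal chain and write $\VV=1-e^{-s}$ with $s\in(0,\infty]$. This chain is irreducible
and reversible. Its conductances $b_{xy}=\pi_xp_{xy}$ satisfy $\sum_eb_e\leq1/2$. Let
$\cD_b$ be their energy, and let $\|\cdot\|$ be the norm of $L^2(\pi)$.

Fix $j\neq r$. Delete row and column $j$ of the transition matrix, and let $\lambda$ be
the spectral radius of what remains. Then
$\lambda^{\tau_j}\leq\max_i\PP(T_{ij}>\tau_j)\leq e^{-s}$. Since
$1/(1-e^{-x})\leq1+1/x$, reversibility gives
\begin{equation}\label{eq:dirichlet}
\|\phi\|^2\leq\frac{\cD_b(\phi)}{1-\lambda}\leq\Big(1+\frac{\tau_j}s\Big)\cD_b(\phi)
\qquad\text{if }\phi(j)=0 .
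\end{equation}
Define further conductances $a_e=\delta\pi(V_e)/D$, with energy $\cD_a$. They sum to at
most $\delta$. The Cauchy--Schwarz inequality along each path from the root gives
\begin{equation}\label{eq:hardy}
\|1-\phi\|^2\leq\frac{D^2}\delta\,\cD_a(\phi)\qquad\text{if }\phi(r)=1 .
\end{equation}
If $\phi(j)=0$ and $\phi(r)=1$, then~\eqref{eq:dirichlet} and~\eqref{eq:hardy} imply
\[
1\leq\big(\|\phi\|+\|1-\phi\|\big)^2
\leq\Big(1+\frac{\tau_j}s+\frac{D^2}\delta\Big)\big(\cD_b(\phi)+\cD_a(\phi)\big).
\]
Since $1+D^2/\delta\leq\delta^2\tau_j$, the resistance of $[r,j]$ under $a+b$ is at most
$\tau_j(1/s+\delta^2)$. Thus $(1/s+\delta^2)(a+b)$ is feasible in~\eqref{eq:program},
and
\[
1/u=2F\leq(1+2\delta)(1/s+\delta^2).
\]
As $\delta^2\leq\delta/u$, we obtain $(1-3\delta)s\leq u$. By~\eqref{eq:concave},
$(1-3\delta)\VV\leq1-e^{-u}$, which proves the upper bound.

\paragraph*{Equal durations}
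Suppose that every descending path from $v$ must have resistance at most $\beta$. We
claim that the least total conductance below $v$ is $f(v)/\beta$. Distinct children can
be optimized separately. For a child $z$, give resistance $\beta_1$ to the edge $vz$. By
induction the cost is $1/\beta_1+f(z)/(\beta-\beta_1)$, where the second term is absent
if $z$ has no children. The minimum is $(1+\sqrt{f(z)})^2/\beta$, attained at
$\beta_1=\beta/(1+\sqrt{f(z)})$. This proves the claim and specifies the optimal
conductances. In particular, $F=f(r)/\tau$.
\end{proof}

For a star rooted at its center, $f(r)=n-1$, in agreement with~\cite{DPB}. For the
complete binary tree of height $k$, recursion~\eqref{eq:recursion} gives
$\sqrt{f(r)}=2^{k/2}\sum_{i=0}^{k-1}2^{-i/2}$. On that tree, therefore,
\[
\VV\sim1-\exp\Big(-\frac{\tau}{(6+4\sqrt2)\,n}\Big)\qquad\text{as }n\to\infty
\text{ with }\tau\gg\ln^2n .
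\]

\subsection{Near-optimal solution for floor plans}
Let $\mathcal B\subset\mathbb Z^2$ be finite and connected under nearest-neighbor
adjacency. Replace each $v\in\mathcal B$ by the \emph{block} of four nodes
$2v+\{0,1\}^2$, and join all nodes at distance one in both directions. We call the
resulting graph a \emph{floor plan}. It has $n=4|\mathcal B|$ nodes and may contain any
arrangement of rooms, corridors and obstacles. Here $n=O(D^2)$, so
Theorem~\ref{thm:main} says nothing when $\tau\ll n$. A direct construction works for
much shorter attacks.

\begin{theorem}[Value and strategy in floor plans]\label{thm:floor}
There is an absolute constant $C$ with the following property. For every floor plan,
every $0<\eps<1$, and every common duration with
$C\eps^{-4}D\ln(2n/\tau)\leq\tau\leq n$,
\[
(1-\eps)\frac\tau n\leq\VV\leq\frac\tau n .
\]
A chain that achieves the lower bound can be built with $O(n)$ arithmetic operations.
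\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper}. For the lower bound, let
$\delta=\eps/4$ and choose $C$ so that $\tau\geq576\,\delta^{-4}D\ln(2n/\tau)$.

\paragraph*{The strategy}
Take a breadth-first spanning tree of $\mathcal B$. A path from its root contains at
most $D+1\leq2D$ blocks. Let $n_v$ be the number of blocks in the subtree of $v$, and
define
\[
m=\frac{2D}\delta,\qquad M=\frac\tau{4(1+3\delta)},\qquad
\Psi=\frac{|\mathcal B|}M,\qquad
\psi(v)=\min\big\{\Psi,\max\{1,n_v/m\}\big\}.
\]
Then $m\leq\tau/8\leq M$ and $1<\Psi\leq2n/\tau$. The function $\psi$ equals $\Psi$ at
the root and does not increase down the tree. Using $\psi(z)\leq1+n_z/m$ and the bound on
the depth, we get
\begin{equation}\label{eq:subtree}
\sum_{z\text{ in the subtree of }v}\psi(z)\leq(1+\delta)n_v .
\end{equation}

By default the robot moves counterclockwise around its block, so each node is the tail of
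exactly one default edge. Let $z$ be a child of $v$. Their common side is flanked by
default edges $x\to x'$ in $v$ and $y\to y'$ in $z$. These edges point in opposite
directions, so $x$ is adjacent to $y'$ and $y$ is adjacent to $x'$. We change the rule at
$x$ and $y$. From $x$, the robot moves to $y'$ with probability $\psi(z)/\psi(v)$, and
otherwise to $x'$. From $y$, it always moves to $x'$.

This defines a Markov chain on the floor plan. It walks around the tree and skips each
subtree independently, with the stated probability.

\paragraph*{Length of a lap}
The blocks with $\psi=\Psi$ form a subtree containing the root, which we call the
\emph{trunk}. The subtrees attached to it are the \emph{branches}. The nodes of the trunk
are visited in a fixed cyclic order. A \emph{lap} runs from a trunk node until the next
visit to that node.

A lap enters block $v$ with probability $\psi(v)/\Psi$, and in that case it visits each
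of the four nodes of $v$ once. Distinct branches behave independently. The length of a
lap is $4Z$, where $Z$ is the number of blocks entered. By~\eqref{eq:subtree},
$\EE Z\leq(1+\delta)M$.

Let $v$ lie in a branch, and let $v_1,\dots,v_k=v$ be the path to it from the top of that
branch. Write $n_i=n_{v_i}$ and $n_{k+1}=0$. Then $\psi(v_i)=\max\{1,n_i/m\}$ and
$n_1<m\Psi$. Conditioning on entering $v$ fixes only the choices along this path. The
subtrees that leave the path at $v_i$ contain fewer than $n_i-n_{i+1}$ blocks in total.
By~\eqref{eq:subtree}, the conditional mean number of blocks entered in the branch is at
most
\begin{equation}\label{eq:branch}
2D+2\sum_{i=1}^k\frac{n_i-n_{i+1}}{\max\{1,n_i/m\}}
\leq2D+2\int_0^{m\Psi}\frac{d\xi}{\max\{1,\xi/m\}}
\leq3m(1+\ln\Psi)=:B .
\end{equation}
If $Y$ is the number of blocks entered in one branch, it follows that
\[
\EE Y^2=\sum_v\PP(v\text{ entered})\,\EE[Y\mid v\text{ entered}]\leq B\,\EE Y ,
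\]
where $v$ ranges over that branch. The variances of the branches therefore sum to at most
$B\,\EE Z\leq2BM$. The computation in~\eqref{eq:branch} also shows that a robot starting
anywhere in a branch reaches the trunk in mean time at most $4B$. Indeed, before doing so
it visits no node twice, and it makes only some of the choices counted there.

\paragraph*{Capture probability}
Fix a starting node and a target in block $v$. Let $\theta$ be the time needed to reach
the trunk, and consider the lap that follows. It enters $v$ with probability at least
$1/\Psi$, independently of $\theta$. Condition on this event. Write $Z=Z'+Y$, where $Y$
counts the blocks entered in the branch of $v$, and $Y=0$ if $v$ lies in the trunk.

The conditioning does not affect $Z'$, which has mean at most $(1+\delta)M$ and variance
at most $2BM$. The conditional mean of $\theta/4+Y$ is at most $2B$. By the inequalities
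of Chebyshev and Markov, the bounds $Z'\leq(1+2\delta)M$ and $\theta/4+Y\leq\delta M$ both
hold except with conditional probability
\[
\frac{2B}{\delta^2M}+\frac{2B}{\delta M}
\leq\frac{192D(1+\ln\Psi)}{\delta^3\tau}\leq\delta .
\]
Here we used $1+\ln\Psi\leq3\ln(2n/\tau)$. When both bounds hold, the lap ends by time
$4(1+3\delta)M=\tau$. The target is thus visited in time with probability at least
\[
\frac{1-\delta}\Psi=\frac{1-\delta}{1+3\delta}\cdot\frac\tau n\geq(1-\eps)\frac\tau n .
\]
The tree and the weights $\psi$ are computed with $O(n)$ operations.
\end{proof}

\begin{remark}[Range of durations and the role of memory]
Since $\VV=0$ for $\tau<D$, the threshold in Theorem~\ref{thm:floor} is optimal up to the
logarithm for fixed $\eps$. Moreover, any robot visits at most $\tau$ nodes in $\tau$
steps. The bound $\tau/n$ therefore holds even for a robot with unlimited memory facing an
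intruder who cannot see it. In the ranges of Theorem~\ref{thm:floor} and of the Hamiltonian
case of Corollary~\ref{cor:asym}, neither advantage improves the value to leading order.
\end{remark}

\section{Conclusion}
For comparable attack durations that are long relative to $D^2$, the surveillance game on
any strongly connected digraph is governed by the worst-case mean hitting time problem. The
two values agree asymptotically when they are small. For sufficiently long attacks, we also
obtained the value and explicit strategies on trees and on floor plans. Two questions remain
open here: whether the factor $\kappa$ in Theorem~\ref{thm:main} can be removed, as it can
on trees, and whether the logarithm in Theorem~\ref{thm:floor} is necessary.

\appendices
\section{Proof of Lemma~\ref{lem:net}}\label{app:net}
We first show that deleting a well-chosen node from a set lowers its average exit time. We
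then apply this step to a decreasing sequence of sets.

\paragraph*{One deletion}
Let $B\subseteq V\setminus\{r\}$ be nonempty, with $\pi(B)\leq\beta$. For $x,y\in B$, let
$N(x,y)$ be the mean number of visits to $y$ from $x$ before leaving $B$, counting time zero.
The mean exit times of $P$ and $P^*$ from $B$ are
\[
g(x)=\sum_yN(x,y),\qquad g^*(y)=\frac1{\pi_y}\sum_x\pi_xN(x,y).
\]
Put $\Phi(B)=\sum_x\pi_xg(x)=\sum_y\pi_yg^*(y)$, and $\Phi(\emptyset)=0$. Since $r\notin B$,
identity~\eqref{eq:commute} gives
\begin{equation}\label{eq:green}
N(x,y)\leq N(y,y)\leq\frac1{\esc(y,r)}\leq2H\pi_y .
\end{equation}
In particular, $\Phi(B)\leq2H\beta^2$.

By the strong Markov property, deleting $y$ from $B$ lowers $N(x,z)$ by
$N(x,y)N(y,z)/N(y,y)$. With~\eqref{eq:green}, this gives
\[
\Phi(B)-\Phi(B\setminus\{y\})=\frac{\pi_yg^*(y)g(y)}{N(y,y)}\geq\frac{g^*(y)g(y)}{2H}.
\]
Let $\theta$ be the exit time from $B$. Then
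$\sum_yN(x,y)g(y)=\EE_x[\theta(\theta+1)/2]\geq g(x)^2/2$, and so
\[
\sum_y\pi_yg^*(y)g(y)\geq\frac12\sum_x\pi_xg(x)^2\geq\frac{\Phi(B)^2}{2\beta}.
\]
A node $y$ that maximizes $g^*g$ thus has $g^*(y)g(y)\geq\Phi(B)^2/(2\beta^2)$. Deleting it
lowers $\Phi$ by at least $\Phi^2/(4H\beta^2)$, and hence raises $1/\Phi$ by at least
$1/(4H\beta^2)$.

\paragraph*{Iteration}
Let $B_0=V\setminus\{r\}$, $\beta_k=4^{-k}$ and $m_k=2^{-k-1}m$. Suppose that
$\pi(B_k)\leq\beta_k$. Starting from $B_k$, delete nodes as above while
$\Phi>\beta_km_k/8$, and add the deleted nodes to $S$. If $\ell\geq1$ nodes are deleted,
then just before the last deletion
\[
\frac8{\beta_km_k}>\frac1\Phi\geq\frac1{2H\beta_k^2}+\frac{\ell-1}{4H\beta_k^2}
\geq\frac\ell{4H\beta_k^2}.
\]
Thus $\ell\leq64\cdot2^{-k}H/m$.

Call the remaining set $B_k'$. Let $B_{k+1}$ consist of those nodes of $B'_k$ whose mean exit
time from $B_k'$ exceeds $m_k$ under $P$ or under $P^*$. Markov's inequality gives
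$\pi(B_{k+1})\leq2\Phi(B_k')/m_k\leq\beta_{k+1}$, so the iteration can continue. Since
$\pi_x\geq1/H$ for every $x$, the set $B_k$ is empty once $4^k>H$. Summing over $k$ gives
$|S|\leq128H/m$.

Start either chain at a node of $B_k\setminus B_{k+1}$. In mean time at most $m_k$, it hits
$S$ or leaves $B_k$. In the latter case it is at $r$, or in $B_i\setminus B_{i+1}$ for some
$i<k$. By induction on $k$, it reaches $S\cup\{r\}$ in mean time at most
$m_0+\dots+m_k\leq m$. \qed

\section{An explicit choice of the added flow}\label{app:explicit}
We prove Remark~\ref{rk:constructive}, using the notation from the proof of
Theorem~\ref{thm:homing}. Assign to each $y\in R$ an index $s(y)$ such that $y$ lies on
$\Gamma_{s(y)}$. Let $\nu$ be the average of three distributions on $S$: the uniform one, and
the laws of $s(X_{\theta_R})$ under $P$ and under $P^*$, both started from $\pi$. The set $S$
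and the vector $\nu$ are found by solving polynomially many linear systems. The bound on
hitting times holds for every $\nu$, so only the homing time remains to be checked. We use a
standard truncation argument.

Let $g=g_\nu$; the argument for $g_\nu^*$ is the same. Put $M_s=\max_{y\in\Gamma_s}g(y)$ and
\[
A(t)=\sum_sw_s\big((M_s-t)^+\big)^2 .
\]
For $t\geq0$, the function $\phi=(g-t)^+$ vanishes at $r$, and $\phi-P_\nu\phi\leq1$ wherever
$\phi>0$. Also $g(x)\leq m+\EE_xM_{s(X_{\theta_R})}$. By~\eqref{eq:paths}, \eqref{eq:energy}
and Jensen's inequality,
\[
\frac{A(t)}D\leq\sum_xQ_\nu(x)\phi(x)\leq\sum_s(3\nu_s+2Dw_s)(M_s+m-t)^+ .
\]
Definition~\eqref{eq:family} gives $3\nu_s+2Dw_s\leq8Dw_s/\delta$. Moreover,
$\xi^+\leq((\xi+m)^+)^2/(4m)$ for every real $\xi$. Hence
\[
A(t)\leq\frac{2D^2}{\delta m}A(t-2m)\leq\frac1{10}A(t-2m)\qquad\text{for }t\geq0 .
\]
Since $A(-2m)\leq2A(0)+8m^2\sum_sw_s$, the case $t=0$ gives $A(0)\leq m^2\sum_sw_s$. Therefore
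$A(2mk)\leq10^{-k}m^2\delta/D$ for every integer $k\geq0$. Each $w_s$ is at least
$\delta/(6Dn)$. Taking $k=\lceil\log_{10}(6n)\rceil$, we obtain $M_s\leq(2k+1)m$ for all $s$.
The homing time is thus at most $(2k+2)m=O(m\ln n)$, and Lemma~\ref{lem:capture} applies as in
the proof of Theorem~\ref{thm:main}. \qed

\end{document}
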